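\documentclass[a4paper,reqno]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bfy}{\mathbf{y}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\eps}{\varepsilon}
\newcommand{\xmin}{x_{\mathrm{min}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title[A kinetic variable-sample method with optimal sample complexity]{A kinetic variable-sample method with optimal sample complexity for expectations of Lipschitz quasiconvex functions}
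\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{90C15, 90C26, 65K10, 62C20, 82B40}
\keywords{Global optimization, stochastic optimization problems, sample complexity, quasiconvex functions, variable-sample methods, particle-based methods}

\begin{abstract}
We study how many samples are needed to minimize globally the expected value of a random function with quasiconvex realizations. Such an expectation need not be quasiconvex, and it may have exponentially many separated local minima.
For $1$-Lipschitz realizations $\R^d\to[0,1]$ and minimization over the Euclidean unit ball, we prove that the minimax expected error with $n$ independent samples equals $\min\{d^{1/4}n^{-1/2},n^{-1/3}\}$ up to universal constants. Hence $O(\eps^{-3})$ samples give accuracy $\eps$ in every dimension, although the sample average approximation may need a number proportional to $d$.
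The rate is attained by a particle method that draws one new sample per iteration, treats it as a scatterer, and selects among the particles through nested Gibbs weights. The upper bound extends to a larger class, closed under averages and maxima, and to the regret on any fixed sequence of samples.
The method uses normals to level sets and $\exp(O(\eps^{-2}))$ evaluations. We show that, in high dimension, every black-box method needs $\exp(\Omega(\eps^{-2}))$ evaluations.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

Many decisions have to be taken before the data that determine their cost are known. A standard model describes these data by a random variable $\bfY$ with values in a measurable space $E$ and law $\nu$, and asks to solve
\begin{equation}
\label{eq:problem}
\min_{x\in K}\big\{f(x):=\EE[F(x,\bfY)]\big\},\qquad K\subset\R^d,
\end{equation}
where $F$ may be non-convex and non-differentiable in $x$ \cite{SDR}. We call \eqref{eq:problem} the true problem and denote a global minimizer by $\xmin$. We suppose that $\nu$ is accessible only through independent samples. The number of samples needed to find a point $\hat x$ with $\EE f(\hat x)-f(\xmin)\le\eps$ is the sample complexity of the problem.

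The sample average approximation (SAA) draws $\vec\bfy=(\bfy^{(1)},\dots,\bfy^{(M)})$ once and minimizes
\begin{equation}
\label{eq:saa}
\hat f_M(x,\vec\bfy):=\frac1M\sum_{i=1}^M F(x,\bfy^{(i)}).
\end{equation}
Variable-sample (VS) strategies \cite{HdM} renew the sample at every iteration of the optimizer, so that the iterates do not adapt to one realization. Bonandin and Herty \cite{BH} combined this idea with consensus-based and kinetic optimization \cite{PTTM,BBP}. They regard each new sample as a scatterer and describe their algorithm, LKBO-FVSe, by a linear Boltzmann equation. For bounded smooth costs, and under conditions on the parameters and on the initial variance, they prove concentration at a nearly optimal point. They also give numerical evidence of a gain over the fixed-sample method of \cite{BH24}. Global convergence results for consensus-based methods with a deterministic objective can be found in \cite{FKR,BDP,BRV}.

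This comparison raises a quantitative question. Can a VS particle method reach the global minimum of a multimodal problem with substantially fewer samples than the SAA, and how few are enough?

For convex costs the corresponding question is well understood. Let $K$ be the Euclidean unit ball and let $F(\cdot,\bfy)$ be convex and $1$-Lipschitz. Stochastic approximation and regularized SAA then need $O(\eps^{-2})$ samples in every dimension \cite{NJLS,SSSS,LT}. The plain SAA needs $d/\eps+1/\eps^2$ samples in the worst case, up to logarithms \cite{Feldman,CLY}; see also \cite{BL}.
For arbitrary Lipschitz costs, covering arguments give $d/\eps^2$ samples up to logarithms \cite{SDR}. The dimension also enters the bounds for online non-convex optimization \cite{SN} and for scenario methods that discard constraints \cite{CG}.
Dimension-free global guarantees are known for Lipschitz functions of random linear forms of $x$, where $\hat f_M$ converges uniformly \cite{Maurer}. They are also known when the mini-batch averages \eqref{eq:saa} are themselves locally quasiconvex \cite{HLS}.

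In this manuscript, we only ask that each realization $F(\cdot,\bfy)$ be Lipschitz and \emph{quasiconvex}, that is, have convex sublevel sets. Examples are capped convex losses, sigmoid and ramp losses, and the cost $\min\{1,\dist(x,C(\bfy))\}$ of violating a random convex constraint. Quasiconvexity is not preserved by averaging, so $f$ can have exponentially many separated local minima. At the same time, the class contains the convex examples on which the SAA fails. To our knowledge, its sample complexity has not been determined.

We determine it up to universal constants. Let $K$ be the unit ball, let the realizations be quasiconvex $L$-Lipschitz functions $\R^d\to[0,1]$, and let $1\le L^2\le\min\{d,n\}$. Theorems \ref{thm:upper} and \ref{thm:lower} show that the minimax expected error with $n$ samples is of order
\begin{equation}
\label{eq:rate}
\eps_*:=\min\left\{\Big(\frac{L\sqrt d}{n}\Big)^{1/2},\ \Big(\frac{L^2}{n}\Big)^{1/3}\right\}.
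\end{equation}
For $L=1$ and small $\eps$, the sample complexity is therefore of order
\[
\frac{\min\{\sqrt d,\,1/\eps\}}{\eps^2}.
\]
Compared with the convex case, global optimization costs a factor $\sqrt d$ in low dimension, and this factor saturates at $1/\eps$. The upper bound is attained by a VS method with sample size $M=1$ and finitely many particles. It holds for a class closed under averages and maxima, and it is deduced from a regret bound for arbitrary fixed sequences of samples. A variant treats minima of many Lipschitz quasiconvex functions at a logarithmic cost.

The method keeps the scatterer picture of \cite{BH}, but it is not LKBO-FVSe. It uses a normal direction to the level set of the current sample, its Gibbs weights accumulate over the iterations, and it has no drift towards a consensus point. Its number of evaluations is bounded independently of $d$, but the bound is exponential in $L^2/\eps^2$. Proposition \ref{prop:queries} shows that no black-box method avoids this in high dimension.

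Several ingredients come from earlier work. The supporting inequality for quasiconvex functions is due to Plastria \cite{Plastria}. Enumerating the runs of a perceptron goes back to \cite{BS,BPS}, and the matrix recursion in our collision rule is that of the online Newton step \cite{HAK}. Weights at several scales were used in \cite{GG,CGGG,AA}, and second-order corrections of exponential weights in \cite{CMS}. The observation that a one-sided bound controls a variance is used for convex costs in \cite{CLY}. What we add is a way of chaining approximations that are valid from one side only, together with a matching lower bound. The latter places the caps of Feldman \cite{Feldman} on the solution clusters of a sparse parity system \cite{Gallager,MM}.

In Section \ref{sec:method}, we define the method and prove the upper bounds. Section \ref{sec:optimality} contains the lower bounds on the number of samples and of evaluations. Section \ref{sec:conclusion} collects conclusions and open questions.

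\section{A variable-sample kinetic algorithm with nested weights: NKBO-FVSe}
\label{sec:method}

We specify the admissible costs in Subsection \ref{subsec:class} and the algorithm in Subsection \ref{subsec:algorithm}. We then study a single particle and the weights separately (Subsections \ref{subsec:particle} and \ref{subsec:weights}), and combine the two estimates in Subsection \ref{subsec:convergence}.

We write $\BB^d$ for the closed Euclidean unit ball and $|x|_Q:=(x^TQx)^{1/2}$ for a symmetric positive semidefinite matrix $Q$. The letters $c,C$ denote positive universal constants. We use twice the inequality
\begin{equation}
\label{eq:entropy}
\widetilde\PP(G)\log\frac1{\PP(G)}\le\KL(\widetilde\PP\,|\,\PP)+\log2,
\end{equation}
which follows from the data processing inequality for the partition of the space into an event $G$ and its complement.

\subsection{The class of objective functions}
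\label{subsec:class}

Throughout this section, $K$ is compact and convex with $0\in K\subset\BB^d$, and $L\ge1$. We say that $\varphi:K\to\R$ belongs to $\cT_L$ if for every $z\in K$ there is a positive semidefinite matrix $Q$ with $\tr Q\le1$ such that
\begin{equation}
\label{eq:thin}
\varphi(z)-\varphi(x)\le L\,|z-x|_Q\qquad\text{for all }x\in K.
\end{equation}
The trace bound limits the number of directions in which $\varphi$ can decrease substantially from $z$. These directions may change arbitrarily with $z$.

\begin{assumption}
\label{ass:main}
The function $F:K\times E\to[0,1]$ is measurable in $\bfy$, and $F(\cdot,\bfy)\in\cT_L$ for every $\bfy\in E$.
\end{assumption}

\begin{proposition}
\label{prop:class}
The following statements hold.
\begin{enumerate}[(i)]
\item Let $\varphi:\R^d\to\R$ be quasiconvex and $L$-Lipschitz. For every $z\in\R^d$ there is $v\in\BB^d$ with
\begin{equation}
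\label{eq:plastria}
\varphi(z)-\varphi(x)\le L\,\big(v\cdot(z-x)\big)_+\qquad\text{for all }x\in\R^d.
\end{equation}
In particular, the restriction of $\varphi$ to $K$ belongs to $\cT_L$.
\item If $\psi$ is $1$-Lipschitz on a Euclidean space and $\tr(B^TB)\le L^2$, then $x\mapsto\psi(Bx)$ belongs to $\cT_L$.
\item The class $\cT_L$ is closed under convex combinations, under finite maxima, and under composition with non-decreasing $1$-Lipschitz functions $\R\to\R$.
\end{enumerate}
\end{proposition}

\begin{proof}
Statement (i) is from \cite{Plastria}, and we recall the argument. The set $O=\{\varphi<\varphi(z)\}$ is open and convex and does not contain $z$. If it is empty, take $v=0$. Otherwise, there is a unit vector $v$ with $v\cdot(w-z)\le0$ for all $w\in O$. For $x\in O$, the open ball with centre $x$ and radius $s=(\varphi(z)-\varphi(x))/L$ lies in $O$. Hence $v\cdot(x-z)+s\le0$, which is \eqref{eq:plastria}. For $x\notin O$ the inequality is trivial. Then \eqref{eq:thin} holds with $Q=vv^T$.

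For (ii), take $Q=B^TB/L^2$. For (iii), concavity of the square root gives $\sum_i\lambda_i|x|_{Q_i}\le|x|_{\sum_i\lambda_iQ_i}$ for convex weights $\lambda_i$. For a maximum, use the matrix of a function that attains it at $z$. Finally, a non-decreasing $1$-Lipschitz function $\psi$ satisfies $\psi(a)-\psi(b)\le(a-b)_+$.
\end{proof}

Functions in $\cT_L$ are $L$-Lipschitz. Thus $f$ attains its minimum, and $\bfy\mapsto F(\cdot,\bfy)$ is measurable with values in the space of continuous functions on $K$. The set of triples $(z,\varphi,Q)$ satisfying \eqref{eq:thin} is closed, and $Q$ ranges over a compact set. By the Kuratowski--Ryll-Nardzewski selection theorem, we may therefore fix a jointly measurable admissible choice $Q(z,\bfy)$. The same applies to the vector in \eqref{eq:plastria}.

\subsection{From a microscopic interaction process to the algorithm}
\label{subsec:algorithm}

Fix a number of iterations $n$, and suppose that $L^2\le\min\{d,n\}$. We set
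\begin{equation}
\label{eq:mJ}
m:=\min\{d,(Ln)^{2/3}\},\qquad J:=\lfloor\log_2(L/\eps_*)\rfloor.
\end{equation}
Then $L^2\le m$ and $\eps_*^2=L\sqrt m/n\le1$. If $J=0$, the algorithm stays at the origin. Otherwise, the swarm consists of $J$ species with $N$ particles each, and of one particle $o$ at rest at the origin. The parameters of species $j=1,\dots,J$ are
\begin{equation}
\label{eq:species}
D_j:=d\log\Big(1+\frac{4^j}{d}\Big),\qquad a_j:=4^{-j}n,\qquad \sigma_j^2:=\frac{a_j}{D_j}.
\end{equation}
The sequence $D_j$ is increasing. Since $D_j$ also increases with $d$, we have $D_j\ge\log(1+4^j)\ge j$.

A particle of species $j$ carries a position $x\in K$ and a positive definite matrix $A$, which are initially $0$ and $a_jI_d$. When it meets the scatterer $\bfy$, it draws a random vector $v\in\BB^d$ with
\[
\EE[vv^T]=Q(x,\bfy).
\]
For instance, $v$ can be the normalized $i$th column of $Q^{1/2}$ with probability $Q_{ii}$, and zero with the remaining probability. For a quasiconvex cost, one simply takes the vector in \eqref{eq:plastria}. The post-interaction state is
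\begin{equation}
\label{eq:collision}
A'=A+vv^T,\qquad x'=\Pi_{A'}\big(x+\sigma_j\,\xi\,(A')^{-1}v\big).
\end{equation}
Here $\xi$ is an independent standard normal scalar, and $\Pi_{A'}$ is the projection onto $K$ in the norm $|\cdot|_{A'}$. The scatterer thus fixes the line along which the particle is kicked, while the sign and size of the kick are random.

Optimization takes place through the weights. Let $\cP$ consist of $o$ and of the labels $(j,i)$ with $1\le j\le J$ and $1\le i\le N$. We define
\begin{equation}
\label{eq:parameters}
\begin{gathered}
\alpha_j:=\frac1{14}\sqrt{\frac{2^jD_j}{Ln}},\qquad
\kappa_j:=4\sum_{i=1}^j\alpha_i,\qquad
N:=\big\lceil e^{5D_J}\log(Jn)\big\rceil,\\
\pi(o):=\frac12,\qquad \pi(j,i):=\frac{2^{-j-1}}{i(i+1)},
\end{gathered}
\end{equation}
so that $\kappa_0=0$ and $\sum_p\pi(p)\le1$. Let $x_h^p$ be the position of particle $p$ before the $h$th collision, and let $\ell_h(p):=F(x_h^p,\bfy_h)$ be its cost on the $h$th sample. We keep track of
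\[
S_h(p):=\sum_{s<h}\ell_s(p),\qquad \rho_h(p,q):=\sum_{s<h}|\ell_s(p)-\ell_s(q)|.
\]
Starting from $W_h^J:=S_h$, we define for $j=J,\dots,1$ the free energies
\begin{equation}
\label{eq:free}
W_h^{j-1}(p):=-\frac1{\alpha_j}\log\sum_{q\in\cP}\pi(q)\exp\Big(-\alpha_j\big[W_h^j(q)+\kappa_j\rho_h(p,q)\big]\Big)
\end{equation}
and the transition probabilities
\begin{equation}
\label{eq:transition}
T_h^j(p,q):=\pi(q)\exp\Big(-\alpha_j\big[W_h^j(q)+\kappa_j\rho_h(p,q)-W_h^{j-1}(p)\big]\Big).
\end{equation}
Let $p_0=o,p_1,\dots,p_J$ be the Markov chain with transitions $T_h^1,\dots,T_h^J$. We call the law $\mu_h$ of $p_J$ the \emph{nested Gibbs weights}. Each step of the chain uses a lower temperature than the previous one, and penalizes more strongly a change in the history of costs.

\medskip
\noindent\textbf{Algorithm (NKBO-FVSe).} For $h=1,\dots,n$:
\begin{enumerate}[1.]
\item draw a label $p$ from $\mu_h$ and set $X_h:=x_h^p$;
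\item receive one sample $\bfy_h$, common to all particles, and update $S$ and $\rho$;
\item apply \eqref{eq:collision} independently to every particle other than $o$, and discard $\bfy_h$.
\end{enumerate}
Return $\hat x:=X_\tau$, where $\tau$ is independent and uniform on $\{1,\dots,n\}$.
\medskip

The letter N stands for nested. As in \cite{BH}, FVSe indicates a variable sample of fixed size and fixed distribution.

\begin{remark}
If a particle meets independent scatterers at unit Poisson rate, the law $g_t$ of its state solves the linear Boltzmann equation
\[
\frac{d}{dt}\int\psi\,dg_t=\iint\EE_{v,\xi}\big[\psi(x',A')-\psi(x,A)\big]\,dg_t(x,A)\,d\nu(\bfy)
\]
for bounded test functions $\psi$. This is the analogue of the model in \cite{BH}. We do not use it, since all our estimates concern the finite, time-discrete system.
\end{remark}

\begin{remark}
\label{rem:average}
Without further assumptions, one cannot average the positions instead of selecting one. Let $K=[-1,1]$, let $\bfY=\pm1$ with equal probabilities, and let $F(x,\bfy)=\min\{1,|x-\bfy|\}$. Then $f(x)=1-|x|/2$. For any even particle density, any temperature and any number of independent samples, symmetry places the sample-averaged consensus point of \cite{BH} at $0$, the maximizer of $f$.
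\end{remark}

\subsection{Evolution of a single particle}
\label{subsec:particle}

Fix an arbitrary sequence $\bfy_1,\dots,\bfy_n$ and a point $u\in K$. We say that a particle of species $j$, with positions $x_h$, \emph{tracks} $u$ if
\begin{equation}
\label{eq:tracks}
\sum_{h=1}^n\big(F(x_h,\bfy_h)-F(u,\bfy_h)\big)_+\le e_j:=3L2^{-j}n.
\end{equation}
This condition is one-sided, and it does not require the particle to approach $u$. For this reason its probability can be bounded independently of the dimension; note that $D_j\le4^j$.

\begin{proposition}
\label{prop:track}
Let Assumption \ref{ass:main} hold and let $4^j\le n$. For every sequence $\bfy_1,\dots,\bfy_n$ and every $u\in K$, a particle of species $j$ tracks $u$ with probability at least $e^{-5D_j}$.
\end{proposition}

\begin{proof}
We drop the index $j$ from $a_j,\sigma_j,D_j$, and note that $a\ge1$. Set
\[
r_h:=v_h\cdot(x_h-u),\qquad V_h:=|x_h-u|_{A_h}^2,\qquad b_h:=v_h^TA_{h+1}^{-1}v_h.
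\]
With $\beta_h:=v_h^TA_h^{-1}v_h\le1$, we have $b_h=\beta_h/(1+\beta_h)$ and $\det A_{h+1}=(1+\beta_h)\det A_h$. Since $\tr A_{n+1}\le ad+n$, it follows that
\begin{equation}
\label{eq:logdet}
b_h\le\frac12,\qquad \sum_{h=1}^nb_h\le\log\det\frac{A_{n+1}}a\le d\log\Big(1+\frac n{ad}\Big)=D.
\end{equation}
The projection does not increase the distance to $u$, so \eqref{eq:collision} gives
\begin{equation}
\label{eq:energy}
V_{h+1}\le V_h+r_h^2+2\sigma\xi_hr_h+\sigma^2\xi_h^2b_h.
\end{equation}

Let $\PP$ be the law of $(v_h,\xi_h)_{h\le n}$. We define a second law $\widetilde\PP$. Under it, $v_h$ is drawn by the same rule, but $\xi_h$, given the past and $v_h$, is normal with mean $-r_h/\sigma$ and variance one. By \eqref{eq:energy} and $b_h\le1/2$,
\[
\widetilde\EE V_{h+1}\le\widetilde\EE\big[V_h-r_h^2+(r_h^2+\sigma^2)b_h\big]\le\widetilde\EE\big[V_h-\tfrac12r_h^2+\sigma^2b_h\big].
\]
We sum over $h$ and use \eqref{eq:logdet}, $V_1\le a$ and $\sigma^2D=a$. Together with the chain rule for relative entropy, this yields
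\[
\widetilde\EE\sum_{h=1}^nr_h^2\le4a,\qquad \KL(\widetilde\PP\,|\,\PP)=\frac1{2\sigma^2}\,\widetilde\EE\sum_{h=1}^nr_h^2\le2D.
\]

The conditional expectation of $r_h^2$ given the first $h-1$ collisions is $|x_h-u|^2_{Q(x_h,\bfy_h)}$. Hence \eqref{eq:thin} implies
\[
\widetilde\EE\sum_{h=1}^n\big(F(x_h,\bfy_h)-F(u,\bfy_h)\big)_+^2\le4aL^2.
\]
By Markov's inequality, the last sum is at most $9aL^2$ with $\widetilde\PP$-probability at least $1/2$. In that case \eqref{eq:tracks} holds by the Cauchy--Schwarz inequality, because $3L\sqrt{an}=e_j$. If $G$ is the event \eqref{eq:tracks}, then \eqref{eq:entropy} gives
\[
\log\frac1{\PP(G)}\le4D+\log4\le5D,
\]
where we used $D\ge\log5$.
\end{proof}

\subsection{Evolution of the free energies}
\label{subsec:weights}

The next estimate is deterministic. It compares the cost of the nested weights with that of an arbitrary chain of particles.

\begin{proposition}
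\label{prop:weights}
Let $\ell_1,\dots,\ell_n:\cP\to[0,1]$ be arbitrary, and suppose that $\kappa_J\le1$. For every $p_1,\dots,p_J\in\cP$, and with $p_0=o$,
\begin{equation}
\label{eq:weights}
\sum_{h=1}^n\sum_{p\in\cP}\mu_h(p)\ell_h(p)\le S_{n+1}(p_J)+\sum_{j=1}^J\Big[\kappa_j\rho_{n+1}(p_{j-1},p_j)+\frac1{\alpha_j}\log\frac1{\pi(p_j)}\Big].
\end{equation}
\end{proposition}

\noindent We deduce it from a bound on one increment of the free energy.

\begin{lemma}
\label{lem:increment}
Under the assumptions of Proposition \ref{prop:weights}, for every $h$,
\[
W_{h+1}^0(o)-W_h^0(o)\ge\sum_{p\in\cP}\mu_h(p)\ell_h(p).
\]
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:increment}]
Write $\ell:=\ell_h$ and $\Delta^j:=W_{h+1}^j-W_h^j$. In this proof, $\EE$ refers to the Markov chain with transitions \eqref{eq:transition}. We have $\Delta^J=\ell$ and
\begin{equation}
\label{eq:Delta}
\Delta^{j-1}(p)=-\frac1{\alpha_j}\log\sum_qT_h^j(p,q)\exp\Big(-\alpha_j\big[\Delta^j(q)+\kappa_j|\ell(q)-\ell(p)|\big]\Big).
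\end{equation}
We prove by backward induction that, for all $p\in\cP$,
\begin{equation}
\label{eq:induction}
\Delta^j(p)\ge\EE\big[\ell(p_J)+\kappa_j|\ell(p_J)-\ell(p)|\;\big|\;p_j=p\big].
\end{equation}
For $j=J$ this is an equality. Suppose that it holds for some $j\ge1$. Fix $p$, and set
\[
U:=\ell(p_J)-\ell(p),\qquad \Xi:=U+\kappa_j|U|.
\]
By \eqref{eq:induction} and the triangle inequality, the square bracket in \eqref{eq:Delta} is at least $\ell(p)+\EE[\Xi\,|\,p_j=q]$. Jensen's inequality then gives
\[
\Delta^{j-1}(p)\ge\ell(p)-\frac1{\alpha_j}\log\EE\big[e^{-\alpha_j\Xi}\,\big|\,p_{j-1}=p\big].
\]
Since $|U|\le1$, $\kappa_j\le1$ and $\alpha_j\le1/4$, we have $|\alpha_j\Xi|\le1$ and $\Xi^2\le4|U|$. We use $e^{-s}\le1-s+s^2$ for $|s|\le1$, followed by $\log(1+s)\le s$, and obtain
\[
\Delta^{j-1}(p)\ge\ell(p)+\EE\big[U+(\kappa_j-4\alpha_j)|U|\;\big|\;p_{j-1}=p\big].
\]
As $\kappa_j-4\alpha_j=\kappa_{j-1}$, this is \eqref{eq:induction} for $j-1$. The lemma is the case $j=0$, $p=o$.
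\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:weights}]
We have $S_1=0$, $\rho_1=0$ and $\sum_p\pi(p)\le1$, so all the $W_1^j$ are non-negative. By Lemma \ref{lem:increment}, the left-hand side of \eqref{eq:weights} is at most $W_{n+1}^0(o)$. Keeping only the term $q=p_j$ in \eqref{eq:free} gives
\[
W_{n+1}^{j-1}(p_{j-1})\le W_{n+1}^j(p_j)+\kappa_j\rho_{n+1}(p_{j-1},p_j)+\frac1{\alpha_j}\log\frac1{\pi(p_j)}.
\]
Summing over $j$ proves the claim.
\end{proof}

\subsection{Convergence to the global minimum}
\label{subsec:convergence}

By an evaluation we mean the computation of $F(z,\bfy)$ and $Q(z,\bfy)$ at one pair $(z,\bfy)$.

\begin{theorem}
\label{thm:upper}
Let Assumption \ref{ass:main} hold with $1\le L^2\le\min\{d,n\}$, and let $\eps_*$ be given by \eqref{eq:rate}. Then NKBO-FVSe has the following properties.
\begin{enumerate}[(i)]
\item For every fixed sequence $\bfy_1,\dots,\bfy_n\in E$,
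\[
\EE\sum_{h=1}^nF(X_h,\bfy_h)-\min_{u\in K}\sum_{h=1}^nF(u,\bfy_h)\le Cn\eps_*.
\]
\item If the samples are independent with law $\nu$, then $\EE f(\hat x)-f(\xmin)\le C\eps_*$.
\item The numbers of particles and of evaluations are at most $\exp\big(C(Ln)^{2/3}\big)$.
\end{enumerate}
\end{theorem}

Proposition \ref{prop:weights} involves two-sided differences of costs, whereas tracking gives one-sided bounds. The following lemma closes this gap. If a tracking particle has a larger total cost than $u$, its one-sided bound is automatically two-sided. If it has a smaller total cost, the chain can stop at that particle. We state the lemma for a general collision rule, since it is used again in Subsection \ref{subsec:minima}.

\begin{lemma}
\label{lem:chaining}
Let $F$ take values in $[0,1]$, let $L\ge1$, and fix $\bfy_1,\dots,\bfy_n$ and $u\in K$, with $n\ge2$. Let $D_1\le\dots\le D_J$ be any numbers with $D_j\ge j$ and $2^JD_J\le Ln$, and define the weights by \eqref{eq:parameters}--\eqref{eq:transition}. Suppose that the particles of species $j$ are independent copies of a process that tracks $u$ with probability at least $e^{-5D_j}$. Then
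\begin{equation}
\label{eq:chaining}
\EE\sum_{h=1}^n\big(F(X_h,\bfy_h)-F(u,\bfy_h)\big)\le1+3L2^{-J}n+207\sqrt{Ln}\,\sum_{j=1}^J\sqrt{2^{-j}D_j}.
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma \ref{lem:chaining}]
We have $\alpha_{j+1}\ge\sqrt2\,\alpha_j$ and $\alpha_J\le1/14$. Hence $\kappa_J\le4\alpha_J/(1-2^{-1/2})<1$, and Proposition \ref{prop:weights} applies. The left-hand side of \eqref{eq:chaining} is the expectation of
\[
R:=\sum_{h=1}^n\Big(\sum_p\mu_h(p)\ell_h(p)-F(u,\bfy_h)\Big)\le n.
\]

Extend each species to an infinite sequence of independent copies, and let $I_j$ be the index of the first copy that tracks $u$. Then $I_j$ is geometric, and
\[
\EE I_j\le e^{5D_j},\qquad \PP\Big(\max_jI_j>N\Big)\le J\exp\big(-Ne^{-5D_J}\big)\le\frac1n.
\]
The latter event contributes at most $1$ to $\EE R$. On its complement, set $q_0:=o$ and $q_j:=(j,I_j)$. The bound \eqref{eq:tracks} holds for each $q_j$, and it holds for $q_0$ because $e_0=3Ln\ge n$. Define the surplus
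\[
s_j:=\sum_{h=1}^n\big(F(u,\bfy_h)-\ell_h(q_j)\big)\ge-e_j.
\]
The identity $|a|=2a_+-a$ gives
\begin{equation}
\label{eq:twosided}
\sum_{h=1}^n\big|\ell_h(q_j)-F(u,\bfy_h)\big|\le2e_j+s_j.
\end{equation}

Let $j_*$ be the first index in $\{0,\dots,J\}$ with $s_{j_*}\ge0$, and let $j_*=J$ if there is none. We apply Proposition \ref{prop:weights} to the chain $p_j:=q_{\min\{j,j_*\}}$. For $j>j_*$, the term $\rho_{n+1}(p_{j-1},p_j)$ vanishes. For $1\le j\le j_*$, we have $s_{j-1}<0$, and \eqref{eq:twosided} yields
\[
\rho_{n+1}(p_{j-1},p_j)\le2e_{j-1}+2e_j+(s_j)_+=6e_j+(s_j)_+.
\]
Here $(s_j)_+=0$ unless $j=j_*$. Using $\kappa_{j_*}\le1$, we find
\begin{equation}
\label{eq:R}
R\le-s_{j_*}+(s_{j_*})_++6\sum_{j=1}^J\kappa_je_j+\sum_{j=1}^J\frac1{\alpha_j}\log\frac1{\pi(p_j)}.
\end{equation}

The first two terms cancel if $s_{j_*}\ge0$. Otherwise $j_*=J$, and their sum is at most $e_J$. For the third term,
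\[
6\sum_{j=1}^J\kappa_je_j=24\sum_{i=1}^J\alpha_i\sum_{j=i}^Je_j\le48\sum_{i=1}^J\alpha_ie_i\le11\sqrt{Ln}\,\sum_{i=1}^J\sqrt{2^{-i}D_i}.
\]
For the last term, we note that
\[
\log\frac1{\pi(p_j)}\le(j+1)\log2+2\log(1+I_1+\dots+I_j).
\]
By Jensen's inequality and $D_j\ge j$, the expectation of the right-hand side is at most
\[
(j+1)\log2+2\log(1+j)+10D_j\le14D_j.
\]
Since $14D_j/\alpha_j=196\sqrt{Ln}\sqrt{2^{-j}D_j}$, inserting these bounds into \eqref{eq:R} proves \eqref{eq:chaining}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $J=0$, then $\eps_*>1/2$ and there is nothing to prove. Let $J\ge1$. By \eqref{eq:mJ} and $L\le\sqrt m$,
\begin{equation}
\label{eq:4J}
4^J\le\frac{Ln}{\sqrt m}\le n,
\end{equation}
so Proposition \ref{prop:track} applies to every species. For $s\ge0$, the quantity $\log(1+s)$ is bounded by each of $s$, $s^{2/3}$, $s^{1/2}$ and $4s^{1/4}$. Therefore
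\begin{equation}
\label{eq:Dbounds}
D_j\le\min\big\{4^j,\ d^{1/3}4^{2j/3},\ 2^j\sqrt d,\ 4d^{3/4}2^{j/2}\big\}.
\end{equation}

If $m=(Ln)^{2/3}$, then \eqref{eq:4J} gives $4^J\le m$. The first bound in \eqref{eq:Dbounds} implies
\[
D_J\le(Ln)^{2/3},\qquad 2^JD_J\le Ln,\qquad \sum_{j=1}^J\sqrt{2^{-j}D_j}\le\sum_{j=1}^J2^{j/2}\le4m^{1/4}.
\]
If $m=d$, then \eqref{eq:4J} and the second and third bounds in \eqref{eq:Dbounds} again give $D_J\le(Ln)^{2/3}$ and $2^JD_J\le Ln$. The first and fourth bounds give
\[
\sum_{j=1}^J\sqrt{2^{-j}D_j}\le\sum_{j\ge1:\,4^j\le d}2^{j/2}+2d^{3/8}\sum_{j:\,4^j>d}2^{-j/4}\le17m^{1/4}.
\]

In both cases Lemma \ref{lem:chaining} applies. Since $L2^{-J}\le2\eps_*$ and $\sqrt{Ln}\,m^{1/4}=n\eps_*\ge1$, it proves (i).

For independent samples, $X_h$ is independent of $\bfY_h$, so $\EE F(X_h,\bfY_h)=\EE f(X_h)$. Bounding the minimum in (i) by the value at $u=\xmin$ and taking expectations proves (ii).

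Finally, the algorithm makes $n(JN+1)$ evaluations, and (iii) follows from $D_J\le(Ln)^{2/3}$.
\end{proof}

\begin{remark}
If $d<L^2$, we may add dummy coordinates. If $n<L^2$, the bound $C(L^2/n)^{1/3}$ is trivial. Hence, under Assumption \ref{ass:main}, accuracy $\eps\le1$ is reached in every dimension with $O(L^2\eps^{-3})$ samples and $\exp(O(L^2\eps^{-2}))$ evaluations. Moreover, $\hat f_M$ inherits Assumption \ref{ass:main} from $F$ by Proposition \ref{prop:class}(iii). The theorem therefore remains valid if each iteration uses a new independent batch of $M$ samples, with any joint law whose marginals are $\nu$.
\end{remark}

Under a growth condition of the kind used in consensus-based optimization \cite{FKR,BDP}, the obstruction of Remark \ref{rem:average} disappears, and a weighted mean of the swarm locates the minimizer.

\begin{corollary}
In the setting of Theorem \ref{thm:upper}(ii), suppose that $f(x)-f(\xmin)\ge\gamma|x-\xmin|^r$ on $K$ for some $\gamma>0$ and $r\ge1$. Then the consensus point
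\[
\bar x:=\frac1n\sum_{h=1}^n\sum_{p\in\cP}\mu_h(p)\,x_h^p
\]
satisfies $\EE|\bar x-\xmin|^r\le C\eps_*/\gamma$.
\end{corollary}

\begin{proof}
The point $\bar x$ is the conditional expectation of $\hat x$ given the samples and the trajectories. By Jensen's inequality, $\gamma\,\EE|\bar x-\xmin|^r\le\gamma\,\EE|\hat x-\xmin|^r\le\EE f(\hat x)-f(\xmin)$.
\end{proof}

\subsection{Minima of many quasiconvex functions}
\label{subsec:minima}

In a two-stage program with discrete recourse, the cost has the form
\begin{equation}
\label{eq:recourse}
F(x,\bfy)=\min_{\zeta\in Z}G_\zeta(x,\bfy),
\end{equation}
where $Z$ is finite but may be very large. A different collision rule gives a logarithmic dependence on $|Z|$.

\begin{theorem}
\label{thm:minima}
Let $F$ be given by \eqref{eq:recourse} and take values in $[0,1]$ on $K\times E$. Suppose that each $G_\zeta:\R^d\times E\to\R$ is measurable in $\bfy$, and quasiconvex and $L$-Lipschitz in $x$, with $L\ge1$. For $n\ge3$, there is a variant of NKBO-FVSe for which statements (i) and (ii) of Theorem \ref{thm:upper} hold, in every dimension, with $\eps_*$ replaced by
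\[
\eps':=\Big(\frac{L^2\log(n|Z|)}n\Big)^{1/3}.
\]
\end{theorem}

\begin{proof}
We may assume that $\eps'\le1/2$. Set
\[
\Lambda:=\log(n|Z|)\ge1,\qquad J:=\lfloor\log_2(L/\eps')\rfloor\ge1,\qquad D_j:=4^j\Lambda.
\]
Then $2^JD_J\le Ln$ and $4^J\le\eps'n/\Lambda\le n$. Let $v_\zeta(x,\bfy)$ be the vector in \eqref{eq:plastria} for $G_\zeta(\cdot,\bfy)$ at $x$. At each iteration, a particle of species $j$ stays in place with probability $1-1/n$. Otherwise, it draws $\zeta$ uniformly from $Z$ and moves to the Euclidean projection of $x-2^{-j}v_\zeta(x,\bfy)$ onto $K$.

Fix $\bfy_1,\dots,\bfy_n$ and $u\in K$. Choose $\zeta_h$ with $G_{\zeta_h}(u,\bfy_h)=F(u,\bfy_h)$, and put $r_h:=v_{\zeta_h}(x_h,\bfy_h)\cdot(x_h-u)$. By \eqref{eq:plastria},
\[
F(x_h,\bfy_h)-F(u,\bfy_h)\le G_{\zeta_h}(x_h,\bfy_h)-G_{\zeta_h}(u,\bfy_h)\le L(r_h)_+.
\]
Consider the trajectory that moves, with index $\zeta_h$, exactly when $r_h>2^{-j}$. Each move decreases $|x_h-u|^2$ by at least
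\[
2^{1-j}r_h-4^{-j}\ge2^{-j}r_h\ge4^{-j}.
\]
As $|x_1-u|\le1$, there are at most $4^j$ moves, and the corresponding $r_h$ sum to at most $2^j$. Hence $\sum_h(r_h)_+\le2^{-j}n+2^j\le2^{1-j}n$, and this trajectory tracks $u$. Its probability is at least
\[
(1-1/n)^n(n|Z|)^{-4^j}\ge\tfrac14e^{-D_j}\ge e^{-5D_j}.
\]
Lemma \ref{lem:chaining} now gives (i), because $L2^{-J}\le2\eps'$, $n\eps'\ge1$ and $\sqrt{Ln}\sum_{j\le J}\sqrt{2^j\Lambda}\le4n\eps'$. Statement (ii) follows as before.
\end{proof}

Under these assumptions, a program with $b$ binary recourse variables can thus be solved to accuracy $\eps\le1/2$ with $O\big(L^2\eps^{-3}(b+\log(L/\eps))\big)$ samples, whatever the number of continuous variables.

\section{Optimality results}
\label{sec:optimality}

In this section, $K=\BB^d$. We show that Theorem \ref{thm:upper} is sharp already for quasiconvex realizations. An estimator is any measurable function of $n$ independent samples and of independent randomness, with values in $\BB^d$. It may depend on $F$, and its computational cost is unrestricted.

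\begin{theorem}
\label{thm:lower}
Let $1\le L^2\le\min\{d,n\}$. There are a finite set $E$ and a function $F:\R^d\times E\to[0,1]$, quasiconvex and $L$-Lipschitz in $x$, such that for every estimator $\hat x$ there is a law $\nu$ on $E$ with
\[
\EE f(\hat x)-\min_{\BB^d}f\ge c\,\eps_*.
\]
\end{theorem}

The argument that deduces Theorem \ref{thm:upper}(ii) from (i) applies to any online algorithm. Hence the regret bound (i) is sharp as well.

We construct the hard instances in Subsections \ref{subsec:landscape} and \ref{subsec:instances}, and prove Theorem \ref{thm:lower} in Subsection \ref{subsec:samples}. Subsection \ref{subsec:queries} treats the number of evaluations. We make no attempt to optimize the constants.

\subsection{A landscape with exponentially many separated wells}
\label{subsec:landscape}

Set $\theta:=1/400$.

\begin{lemma}
\label{lem:landscape}
There are universal constants $\eta\in(0,1/2]$ and $\omega_0\in\R$ with the following property. For every even $k\ge2$, there are finite sets $V_0\subset V$ of unit vectors in $\R^k$, and a random function $\omega$ drawn from a finite family of quasiconvex $\sqrt k$-Lipschitz functions $\R^k\to[0,1]$, such that $\Phi:=\EE\omega-\omega_0$ satisfies:
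\begin{enumerate}[(a)]
\item $|V_0|\ge e^{k/4}$, and distinct points of $V$ are at distance greater than $1/5$;
\item $\Phi\ge0$ on $\R^k$, and $\Phi=0$ on $V_0$;
\item if $x\in\BB^k$ and $\Phi(x)\le\eta$, then $\dist(x,V)\le\theta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\delta:=\theta^2/16$ and $w:=\lceil1/\delta\rceil$. A \emph{check} is a tuple $(i_1,\dots,i_w)\in\{1,\dots,k\}^w$. A word $s\in\{\pm1\}^k$ satisfies it if $s_{i_1}\cdots s_{i_w}=1$. The weight of a word is its number of negative entries. By the entropy bound for binomial sums, at most $e^{0.06k}$ words have weight at most $k/100$.

\emph{Step 1: the checks.} Draw $k/2$ checks independently and uniformly. A word of weight $\beta k$, with $\delta\le\beta\le1/100$, violates each of them with probability
\[
\frac{1-(1-2\beta)^w}2\ge\frac{1-e^{-2}}2\ge\frac25.
\]
By Hoeffding's inequality, it violates at most a tenth of them with probability at most $e^{-0.09k}$. By a union bound, we can fix $k/2$ checks such that every word of weight between $\delta k$ and $k/100$ violates more than a tenth of them.

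Call a word \emph{good} if it violates at most a twentieth of the checks. The entrywise product of two good words violates at most a tenth. Therefore
\begin{equation}
\label{eq:gap}
\text{two good words differ in fewer than $\delta k$ or in more than $k/100$ entries.}
\end{equation}

\emph{Step 2: the sets $V_0$ and $V$.} The checks are $k/2$ homogeneous linear equations over the field with two elements, so at least $2^{k/2}$ words satisfy all of them. Among these words, choose a maximal family with pairwise Hamming distances greater than $k/100$. It has at least $2^{k/2}e^{-0.06k}\ge e^{k/4}$ elements. Extend it to a maximal family of good words with the same separation. Let $V_0$ and $V$ be these two families divided by $\sqrt k$.

After this normalization, Hamming distance $\beta k$ corresponds to Euclidean distance $2\sqrt\beta$. This proves (a). By maximality and \eqref{eq:gap},
\begin{equation}
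\label{eq:near}
\dist(s/\sqrt k,V)\le2\sqrt\delta=\theta/2\qquad\text{for every good word }s.
\end{equation}

\emph{Step 3: the random function.} Write $z=\sqrt k\,x$. With probability $1/2$, let
\[
\omega(x)=\min\{1,|z_i-a|\},
\]
where $i\in\{1,\dots,k\}$ and $a\in\{\pm1\}$ are uniform and independent. Otherwise, let
\[
\omega(x)=\min\Big\{1,\max_{l\le w}|z_{i_l}-a_l|\Big\},
\]
where $(i_1,\dots,i_w)$ is uniform among the fixed checks, and $a$ is independent and uniform among the $2^{w-1}$ sign vectors with $a_1\cdots a_w=1$. Each of these functions is a convex $\sqrt k$-Lipschitz function capped at $1$, and so it is quasiconvex.

With $\omega_0:=3/4-2^{-w}$, we obtain $\Phi=\Phi_0/4+2^{-w}\Phi_1$, where
\begin{align*}
\Phi_0(x)&:=1-\frac1k\sum_{i=1}^k\sum_{a=\pm1}\big(1-|z_i-a|\big)_+,\\
\Phi_1(x)&:=1-\frac2k\sum_{\text{checks}}\ \sum_{a_1\cdots a_w=1}\Big(1-\max_{l\le w}|z_{i_l}-a_l|\Big)_+.
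\end{align*}
Let $s$ be the word of signs of $z$, where zero is given the sign $+1$. In each inner sum, only the term in which $a$ agrees with $s$ can be non-zero. The inner sum in $\Phi_0$ is therefore at most $\min\{1,|z_i|\}$. The inner sum in $\Phi_1$ is at most $1$, and it vanishes if $s$ violates the check. Consequently,
\[
\Phi_0(x)\ge\big(1-x\cdot s/\sqrt k\big)_+,
\]
and $\Phi_1(x)$ is at least the fraction of checks violated by $s$. On $V_0$ all the inner sums equal $1$. This proves (b).

Finally, let $\eta:=2^{-w}\theta^2/8$. If $x\in\BB^k$ and $\Phi(x)\le\eta$, then $\Phi_0(x)$ and $\Phi_1(x)$ are both at most $\theta^2/8$. Hence $s$ is good, and
\[
|x-s/\sqrt k|^2\le2-2x\cdot s/\sqrt k\le\theta^2/4.
\]
Together with \eqref{eq:near}, this proves (c).
\end{proof}

\subsection{A family of stochastic problems}
\label{subsec:instances}

Fix an even $k$ with $2\le k\le d$, and a depth $0<t\le\min\{1,L/\sqrt k\}$. All the costs below depend only on the first $k$ coordinates, so we work on $\BB^k$. For $v\in V$, define
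\[
\chi_v(x):=\min\big\{\theta,\,(v\cdot x-1+2\theta)_+\big\},\qquad U_v:=\{x\in\BB^k:\chi_v(x)>0\}.
\]
If $x\in U_v$, then $|x-v|^2\le2-2v\cdot x<4\theta=1/100$. The caps $U_v$ are therefore disjoint, by Lemma \ref{lem:landscape}(a). Moreover, $\chi_v(x)=\theta$ whenever $|x-v|\le\theta$.

A sample is either a function $\omega$ from the family in Lemma \ref{lem:landscape}, or a subset $H\subset V$. The corresponding costs are
\begin{equation}
\label{eq:hard}
F(x,\omega):=t\,\omega(x),\qquad F(x,H):=\max_{v\in H}\chi_v(x),
\end{equation}
with $F(x,\emptyset):=0$. Both are capped convex functions. They are quasiconvex and $L$-Lipschitz, and take values in $[0,1]$.

Let $\lambda:=\eta t\le1/2$. Under the reference law $\nu_0$, the sample is, with probability $1/2$, the random function $\omega$. Otherwise, it is a set $H$ that contains each point of $V$ independently with probability $\lambda$. For $v\in V_0$ and $0<\Delta\le\lambda$, the law $\nu_v$ is defined in the same way, except that $v$ is included with probability $\lambda-\Delta$. Let $f_v$ be the true objective under $\nu_v$.

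\begin{lemma}
\label{lem:instances}
For every $v\in V_0$, we have $\KL(\nu_v\,|\,\nu_0)\le\Delta^2/\lambda$ and
\[
f_v(x)-f_v(v)\ge\frac{\theta\Delta}2\qquad\text{for all }x\in\BB^k\setminus U_v.
\]
\end{lemma}

\begin{proof}
The two laws differ only in one Bernoulli variable, which is present with probability $1/2$. Bounding its relative entropy by the $\chi^2$-divergence gives
\[
\KL(\nu_v\,|\,\nu_0)\le\frac{\Delta^2}{2\lambda(1-\lambda)}\le\frac{\Delta^2}\lambda.
\]
Since the caps are disjoint, the maximum in \eqref{eq:hard} equals a sum on $\BB^k$. Hence
\[
2f_v=t\omega_0+\Psi-\Delta\chi_v,\qquad \Psi:=t\Phi+\lambda\sum_{v'\in V}\chi_{v'}.
\]
If $\Phi(x)>\eta$, then $\Psi(x)\ge t\eta\ge\lambda\theta$. If $\Phi(x)\le\eta$, then $\chi_{v'}(x)=\theta$ for some $v'\in V$ by Lemma \ref{lem:landscape}(c), and again $\Psi(x)\ge\lambda\theta$. On the other hand, $\Psi(v)=\lambda\theta$ and $\chi_v(v)=\theta$. The claim follows because $\chi_v=0$ outside $U_v$.
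\end{proof}

\subsection{Optimality of the number of samples}
\label{subsec:samples}

The instances explain the two exponents in \eqref{eq:rate}. There are $e^{ck}$ wells of depth about $L/\sqrt k$, and each incurs a cost of order one with probability about $L/\sqrt k$. Finding the well in which this probability is lower by $\eps$ takes about $L\sqrt k/\eps^2$ samples. The construction allows $k$ to grow up to $\min\{d,L^2/\eps^2\}$. We now make this precise.

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $m$ be as in \eqref{eq:mJ}, and suppose first that $m\ge12$. Let $k$ be the largest even integer not exceeding $m$, so that $k\ge\max\{12,m/2\}$. We choose
\[
t:=\frac L{\sqrt m}\le\min\Big\{1,\frac L{\sqrt k}\Big\},\qquad \Delta:=\frac\eta4\sqrt{\frac{tk}n}.
\]
Since $m^{3/2}\le Ln$, we have $k/n\le t$, and hence $\Delta\le\eta t=\lambda$.

Draw $v$ uniformly from $V_0$. Let $\widetilde\PP$ be the joint law of $v$, of $n$ samples from $\nu_v$, and of the randomness of the estimator. Let $\PP$ be the corresponding law with samples from $\nu_0$. By Lemma \ref{lem:instances},
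\[
\KL(\widetilde\PP\,|\,\PP)\le\frac{n\Delta^2}\lambda=\frac{\eta k}{16}\le\frac k{16}.
\]
Let $G$ be the event that the first $k$ coordinates of $\hat x$ form a point of $U_v$. Under $\PP$, the estimator is independent of $v$. As the caps are disjoint, $\PP(G)\le1/|V_0|\le e^{-k/4}$. Then \eqref{eq:entropy} gives
\[
\widetilde\PP(G)\le\frac14+\frac{4\log2}k\le\frac12.
\]
By Lemma \ref{lem:instances}, the expected error is at least $\theta\Delta/4$ for some $v\in V_0$. This proves the claim, because $tk/n\ge L\sqrt m/(2n)=\eps_*^2/2$.

If $m<12$, then $\eps_*^2\le m/n\le12/n$, and a two-point argument suffices. Let $E=\{\pm1\}$, and let $F(x,\bfy)$ be $(1+\bfy x_1)/2$ truncated to $[0,1]$. Consider the two laws with means $\pm\gamma$, where $\gamma:=1/(4\sqrt n)$. The errors of a point $x\in\BB^d$ under these laws are $\gamma(1\pm x_1)/2$. Their relative entropy is $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. By Pinsker's inequality, the two laws of $n$ samples are at total variation distance at most $1/2$. Hence the two means of $\hat x_1$ differ by at most $1$, and the two expected errors sum to at least $\gamma/2$.
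\end{proof}

\subsection{Optimality of the number of evaluations}
\label{subsec:queries}

A \emph{black-box method} may draw any number of independent samples, but it does not see them. It chooses, adaptively and possibly at random, a point $z\in\BB^d$ and one of the samples $\bfy$, and receives $F(z,\bfy)$ and $Q(z,\bfy)$. NKBO-FVSe is a method of this kind.

\begin{proposition}
\label{prop:queries}
Let $k$ be even, with $1\le L^2\le k\le d$. There are a finite set $E$, a function $F:\R^d\times E\to[0,1]$, quasiconvex and $L$-Lipschitz in $x$, and an admissible choice of $Q$ with the following property. For every black-box method that makes at most $\frac12e^{k/4}-1$ evaluations, there is a law $\nu$ under which its expected error is at least $cL/\sqrt k$.
\end{proposition}

\begin{proof}
We use the instances of Subsection \ref{subsec:instances} with $t=L/\sqrt k$ and $\Delta=\lambda$. We set $Q(z,H)=vv^T$ if $z\in U_v$ for some $v\in H$, and $Q(z,H)=0$ otherwise. This choice is admissible. Indeed, in the first case
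\[
F(z,H)-F(x,H)\le\chi_v(z)-\chi_v(x)\le|v\cdot(z-x)|,
\]
and in the second case $F(z,H)=0$. For the samples $\omega$, we fix any admissible choice.

A sample from $\nu_v$ is obtained from a sample from $\nu_0$ by replacing $H$ with $H\setminus\{v\}$. Under this coupling, all evaluations outside $U_v$ give the same answers.

Run the method under $\nu_0$, and draw $v\in V_0$ uniformly and independently. The evaluation points and the output meet at most $\frac12e^{k/4}\le|V_0|/2$ caps. With probability at least $1/2$, they all avoid $U_v$. On this event, the run under $\nu_v$ is identical, and its error is at least $\theta\lambda/2$ by Lemma \ref{lem:instances}. For some $v$, the expected error is therefore at least $\theta\eta L/(4\sqrt k)$.
\end{proof}

Let $\eps$ be below a universal constant and let $d\ge L^2/\eps^2$. Taking for $k$ a small multiple of $L^2/\eps^2$, we see that accuracy $\eps$ requires $\exp(cL^2/\eps^2)$ evaluations in the worst case. This matches Theorem \ref{thm:upper}(iii) up to the constant in the exponent.

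\section{Conclusion}
\label{sec:conclusion}

We have determined, up to universal constants, the number of samples needed to minimize an expectation of bounded Lipschitz quasiconvex functions over the Euclidean ball. For unit Lipschitz constant and small $\eps$, it is of order $\eps^{-2}\min\{\sqrt d,\eps^{-1}\}$. A variable-sample particle method with one sample per iteration attains this order. On this class of multimodal problems, its worst-case advantage over the plain sample average approximation grows without bound with the dimension.

The results concern worst-case complexity, and we do not claim that the method is practical as it stands. Three questions seem natural. The first is whether a derivative-free collision rule of the type in \cite{BH} can attain the same rate. The second is whether resampling the particles according to their weights reduces their number on benign landscapes. The third is whether the factor $\log n$ in Theorem \ref{thm:minima} can be removed.

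\begin{thebibliography}{99}

\bibitem{AA} A.~R. Asadi and E.~Abbe. Chaining meets chain rule: multilevel entropic regularization and training of neural networks. \emph{J. Mach. Learn. Res.}, 21, 2020.

\bibitem{BPS} S.~Ben-David, D.~P\'al, and S.~Shalev-Shwartz. Agnostic online learning. In \emph{Conference on Learning Theory}, 2009.

\bibitem{BS} S.~Ben-David and H.~U. Simon. Efficient learning of linear perceptrons. In \emph{Advances in Neural Information Processing Systems}, 2000.

\bibitem{BBP} A.~Benfenati, G.~Borghi, and L.~Pareschi. Binary interaction methods for high dimensional global optimization and machine learning. \emph{Appl. Math. Optim.}, 86, 2022.

\bibitem{BDP} P.~Bianchi, R.-A. Dragomir, and V.~Priser. Consensus-based optimization beyond finite-time analysis. arXiv:2509.12907, 2025.

\bibitem{BH24} S.~Bonandin and M.~Herty. Consensus-based algorithms for stochastic optimization problems. arXiv preprint, 2024.

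\bibitem{BH} S.~Bonandin and M.~Herty. Kinetic variable-sample methods for stochastic optimization problems. arXiv:2502.17982, 2025.

\bibitem{BRV} S.~Bonandin, K.~Riedl, and S.~Veneruso. Strong global convergence of the consensus-based optimization algorithm. arXiv:2512.10654, 2025.

\bibitem{BL} T.~Burla and R.~Livni. All ERMs can fail in stochastic convex optimization: lower bounds in linear dimension. arXiv:2602.08350, 2026.

\bibitem{CG} M.~C. Campi and S.~Garatti. A sampling-and-discarding approach to chance-constrained optimization: feasibility and optimality. \emph{J. Optim. Theory Appl.}, 148, 2011.

\bibitem{CLY} D.~Carmon, R.~Livni, and A.~Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

\bibitem{CGGG} N.~Cesa-Bianchi, P.~Gaillard, C.~Gentile, and S.~Gerchinovitz. Algorithmic chaining and the role of partial feedback in online nonparametric learning. In \emph{Conference on Learning Theory}, 2017.

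\bibitem{CMS} N.~Cesa-Bianchi, Y.~Mansour, and G.~Stoltz. Improved second-order bounds for prediction with expert advice. \emph{Mach. Learn.}, 66, 2007.

\bibitem{Feldman} V.~Feldman. Generalization of ERM in stochastic convex optimization: the dimension strikes back. In \emph{Advances in Neural Information Processing Systems}, 2016. arXiv:1608.04414.

\bibitem{FKR} M.~Fornasier, T.~Klock, and K.~Riedl. Consensus-based optimization methods converge globally. \emph{SIAM J. Optim.}, 34, 2024.

\bibitem{GG} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. In \emph{Conference on Learning Theory}, 2015.

\bibitem{Gallager} R.~G. Gallager. Low-density parity-check codes. \emph{IRE Trans. Inform. Theory}, 8, 1962.

\bibitem{HAK} E.~Hazan, A.~Agarwal, and S.~Kale. Logarithmic regret algorithms for online convex optimization. \emph{Mach. Learn.}, 69, 2007.

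\bibitem{HLS} E.~Hazan, K.~Y. Levy, and S.~Shalev-Shwartz. Beyond convexity: stochastic quasi-convex optimization. In \emph{Advances in Neural Information Processing Systems}, 2015.

\bibitem{HdM} T.~Homem-de-Mello. Variable-sample methods for stochastic optimization. \emph{ACM Trans. Model. Comput. Simul.}, 13, 2003.

\bibitem{LT} H.~Liu and J.~Tong. Metric entropy-free sample complexity bounds for sample average approximation in convex stochastic programming. arXiv:2401.00664, 2024.

\bibitem{Maurer} A.~Maurer. A vector-contraction inequality for Rademacher complexities. In \emph{Algorithmic Learning Theory}, 2016.

\bibitem{MM} T.~Mora and M.~M\'ezard. Geometrical organization of solutions to random linear Boolean equations. \emph{J. Stat. Mech.}, 2006.

\bibitem{NJLS} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19, 2009.

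\bibitem{PTTM} R.~Pinnau, C.~Totzeck, O.~Tse, and S.~Martin. A consensus-based model for global optimization and its mean-field limit. \emph{Math. Models Methods Appl. Sci.}, 27, 2017.

\bibitem{Plastria} F.~Plastria. Lower subdifferentiable functions and their minimization by cutting planes. \emph{J. Optim. Theory Appl.}, 46, 1985.

\bibitem{SSSS} S.~Shalev-Shwartz, O.~Shamir, N.~Srebro, and K.~Sridharan. Learnability, stability and uniform convergence. \emph{J. Mach. Learn. Res.}, 11, 2010.

\bibitem{SDR} A.~Shapiro, D.~Dentcheva, and A.~Ruszczy\'nski. \emph{Lectures on Stochastic Programming: Modeling and Theory}. SIAM, third edition, 2021.

\bibitem{SN} A.~S. Suggala and P.~Netrapalli. Online non-convex learning: following the perturbed leader is optimal. In \emph{Algorithmic Learning Theory}, 2020.

\end{thebibliography}

\end{document}
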